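\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\pto}{\stackrel{P}{\to}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Asymptotic Normality for a Bayes-Motivated
High-Dimensional Mean Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the asymptotic normality of the two-sample statistic
of He, Xu and Zhou, under both the null hypothesis and the alternative. One
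identity writes the entire error caused by estimating the variances as a linear
term plus a nonnegative term, and elementary Gaussian calculations control the
two. The proof needs no asymptotic expansion, no uniform consistency of the
sample variances and no bounds on the population variances. It allows the
dimension to be $p=o(n^2)$ rather than proportional to the sample size $n$. The
original proof uses side conditions that the statement of the theorem omits. We
show that they cannot be dropped, and that our argument covers every case in
which the stated limit is true.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two groups often have to be compared on more features than there are
observations. In the Gaussian form of this problem, independent samples of
sizes $n_1$ and $n_2$ are drawn from $N_p(\mu_1,\Sigma)$ and
$N_p(\mu_2,\Sigma)$, and the hypotheses are
\[
H_0:\mu_1=\mu_2 \quad\text{versus}\quad H_1:\mu_1\ne\mu_2 .
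\]
The classical statistic of \citet{hotelling} inverts the pooled sample
covariance matrix, which is singular once $p>n-2$, where $n=n_1+n_2$.
\citet{bs} and \citet{cq} avoid the inverse by working with the Euclidean
distance between the means. \citet{sd} and \citet{skk} divide each squared
coordinate by its estimated variance, so that features on different scales
become comparable.

These random denominators are the main obstacle in the asymptotic analysis.
\citet{sri09} treats them by Taylor expansion. The restriction $p=o(n^2)$ is
familiar for such tests, and \citet{fzwz} explain the need for bias correction
in higher dimensions. \citet{fs} use leave-out variance estimators. They
compare their statistic with its population version and bound three remainder
terms, one of which calls for an additional restriction on the mean difference.

Related statistics arise from Bayes factors \citep{zoh,jx}. By this route,
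\citet{hxz} obtain a quadratic form in which a constant $k$ is added to each
sample variance. Their main result, Theorem~4 of that paper, is its asymptotic
normality, and theirs is the only earlier proof that we know. It replaces the
estimated weights and the estimated centering separately. The first step (their
Lemma~2) uses uniform consistency of the $p$ sample variances and the
conditional moments of a noncentral quadratic form. The second (their Lemma~3)
rests on a Taylor expansion in the proof of their Proposition~1. Together these
steps invoke bounded variances, a limit for $p/n$, and limits for four
normalized traces.

We make both replacements at once. The weights and the centering then combine
into a single sum with nonnegative coefficients that are independent of the
sample variances. One short lemma, which assumes nothing about $\Sigma$ or the
growth of $p$, bounds this sum. What is left is the classical central limit
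theorem for a Gaussian quadratic form, a step that we share with \citet{hxz}.

A point about the statement should be made at the outset. Theorem~4 of
\citet{hxz} lists only Assumptions~\ref{a:trace} and~\ref{a:local} of
Appendix~\ref{app:assumptions}. Its proof also uses the growth rate
$p/n\to c_1$ and, under $H_1$, a condition that appears in their Lemma~2 and is
reproduced in \eqref{eq:side} below. We weaken the first to $p=o(n^2)$ and keep
the second. The statement is false if either is simply deleted. Nothing is lost
by including them, because we derive the limit from a still weaker condition
that we prove to be necessary.

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:stat} presents the
identity, the theorem and the power function, and then examines the conditions.
Section~\ref{sec:conc} concludes. Assumptions and standard facts are collected
in Appendix~\ref{app:A}. The whole proof of the theorem consists of identity
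\eqref{eq:identity}, Lemma~\ref{lem:clt}, and Appendices~\ref{pf:lemma}
and~\ref{pf:theorem}.

\section{The Bayes-motivated two sample test}\label{sec:model}

Let $D=\bar X_1-\bar X_2$ be the difference of the sample means, and let $S_n$
be the pooled sample covariance matrix with divisor $\nu=n-2$. Put
$n_0=n_1n_2/n$ and $\delta=\mu_1-\mu_2$. With flat priors on the means and
inverse Wishart priors on $\Sigma$, \citet{hxz} find a Bayes factor that
increases with $n_0D^\top(S_n+kI_p)^{-1}D$. Discarding the off-diagonal entries
of $S_n$ leads them to $n_0D^\top\Lambda_nD$, centered at $\tr(U_n)$, where
\[
\Lambda_n=(\diag(S_n)+kI_p)^{-1},\qquad U_n=\Lambda_nS_n .
\]
The population counterparts are $\Lambda=(\diag(\Sigma)+kI_p)^{-1}$ and
$U=\Lambda\Sigma$. We abbreviate
\[
s_j=[S_n]_{jj},\quad \sigma_j=\Sigma_{jj},\quad
u_j=U_{jj}=\frac{\sigma_j}{\sigma_j+k},\quad
\tau=\sqrt{\tr(U^2)},\quad \theta=n_0\delta^\top\Lambda\delta .
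\]
Throughout, $n\ge7$ and limits are taken as $n\to\infty$. The dimension $p$,
the vector $\delta$, the positive definite matrix $\Sigma$ and the nonrandom
number $k\ge0$ may all depend on $n$.

\section{Test statistic}\label{sec:stat}

The centered statistic and its population version are
\[
T=n_0D^\top\Lambda_nD-\tr(U_n)-\theta,\qquad
T^\circ=n_0D^\top\Lambda D-\tr(U)-\theta .
\]
Since $T^\circ$ is an ordinary Gaussian quadratic form, the task is to show
that $R=T-T^\circ$ is small compared with $\tau$.

\subsection{Asymptotic normality and power}

We have $\tr(U_n)=p-k\tr(\Lambda_n)$ and $\tr(U)=p-k\tr(\Lambda)$, as
\citet{hxz} observe when proving ratio consistency. We use these relations to
absorb the centering into the quadratic form:
\[
R=\sum_{j=1}^p(n_0D_j^2+k)\Big(\frac1{s_j+k}-\frac1{\sigma_j+k}\Big).
\]
Set
\[
\xi_j=\frac{n_0D_j^2+k}{\sigma_j+k}\ge0,\qquad
c_j=E\xi_j=1+n_0\Lambda_{jj}\delta_j^2,\qquad
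e_j=\frac{\sigma_j-s_j}{\sigma_j+k}<1 .
\]
The $j$th summand of $R$ is $\xi_je_j/(1-e_j)$, and
$e/(1-e)=e+e^2/(1-e)$. Therefore
\begin{equation}\label{eq:identity}
R=L(\xi)+M(\xi),\qquad\text{where}\quad
L(x)=\sum_{j=1}^px_je_j,\quad M(x)=\sum_{j=1}^p\frac{x_je_j^2}{1-e_j}.
\end{equation}
Here $M(\xi)\ge0$, and $\xi$ is independent of $S_n$. The conditional bias
$F=E(R\mid S_n)$ is thus
\begin{equation}\label{eq:F}
F=L(c)+M(c)=\tr\{\Lambda_n(\Sigma-S_n)\}
+n_0\delta^\top(\Lambda_n-\Lambda)\delta .
\end{equation}
The next lemma, proved in Appendix~\ref{pf:lemma}, contains all that we need to
know about $R$.

\begin{lemma}\label{lem:R}
Let $\varepsilon_n=\sqrt{6/(n-2)}+2\sqrt p/(n-4)$. Then
\begin{enumerate}
\item $E|R|\le\varepsilon_n(\tau+\theta)$;
\item if $F=o_P(\tau)$, then $R=o_P(\tau)$.
\end{enumerate}
\end{lemma}

Note that $\varepsilon_n\to0$ exactly when $p=o(n^2)$. The first part alone
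settles the null case, and every alternative with $\theta=O(\tau)$. The second
part extends the result to larger signals.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:trace} and~\ref{a:local} hold and that
$p=o(n^2)$.
\begin{enumerate}
\item Under $H_0$,
\[
\frac{n_0D^\top\Lambda_nD-\tr(U_n)}{\sqrt{2\tr(U^2)}}\dto N(0,1).
\]
\item Under $H_1$, provided that
\begin{equation}\label{eq:side}
n_0\delta^\top(\Lambda_n-\Lambda)\delta=o_P\big(\sqrt{\tr(U^2)}\big),
\end{equation}
we have
\[
\frac{n_0D^\top\Lambda_nD-\tr(U_n)-n_0\delta^\top\Lambda\delta}
{\sqrt{2\tr(U^2)}}\dto N(0,1).
\]
\end{enumerate}
Both conclusions remain valid if $p=o(n^2)$ and \eqref{eq:side} are replaced by
the single condition $F=o_P(\tau)$.
\end{theorem}

Appendix~\ref{pf:theorem} gives the proof. The power formula in Corollary~5 of
\citet{hxz} also follows from Lemma~\ref{lem:R}, and it does not require
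\eqref{eq:side}; see Appendix~\ref{pf:cor}. Write $\Phi$ for the standard
normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

\begin{corollary}\label{cor:power}
Suppose that Assumptions~\ref{a:trace} and~\ref{a:local} hold and that
$p=o(n^2)$. Let $\hat\tau>0$ satisfy $\hat\tau/\tau\pto1$, and let $g(\delta)$
be the power of the test that rejects when
$n_0D^\top\Lambda_nD-\tr(U_n)\ge\sqrt2\,\hat\tau z_{1-\alpha}$. Then
\[
g(\delta)-\Phi\Big(-z_{1-\alpha}
+\frac{n_0\delta^\top\Lambda\delta}{\sqrt{2\tr(U^2)}}\Big)\to0 .
\]
\end{corollary}

\subsection{Necessity of the conditions}

This subsection plays no part in the proof of Theorem~\ref{thm:main}. Its
purpose is to show that the theorem includes every case in which the limit
holds under Assumptions~\ref{a:trace} and~\ref{a:local}.

\begin{proposition}\label{prop:converse}
Under Assumption~\ref{a:trace}, if $T/(\sqrt2\,\tau)\dto N(0,1)$, then
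$F=o_P(\tau)$. If in addition $p=o(n^2)$, then \eqref{eq:side} holds.
\end{proposition}

The proof is in Appendix~\ref{pf:converse}. Each of the two terms on the right
of \eqref{eq:F} can violate this necessary condition. Below, $\one$ is the
vector of ones.

\begin{example}[The growth condition cannot be deleted]
Take $\Sigma=I_p$, $k=1$, $\delta=0$ and $p=n^2$. Assumptions~\ref{a:trace}
and~\ref{a:local} hold, $\tau=n/2$, and $F=L(\one)+M(\one)$. The summands of
$M(\one)$ are independent and identically distributed, and
$ne_1^2/(1-e_1)\dto\chi_1^2/2$. Each therefore exceeds $1/n$ with probability
tending to $q=P(\chi_1^2>2)>0$. By Chebyshev's inequality for the number of
such summands, $M(\one)\ge qp/(2n)=q\tau$ with probability tending to one.
Since $EL(\one)^2=2\tau^2/\nu$, the bias $F$ is not $o_P(\tau)$, and the null
limit fails.
\end{example}

\begin{example}[Condition \eqref{eq:side} cannot be deleted]\label{ex:alt}
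Take $n_1=n_2$, $p=n$, $k=1$ and $\delta=(1,-1,\ldots,1,-1)^\top$. Let $\Sigma$
be block diagonal, with $2\times2$ blocks having diagonal entries $1$ and
off-diagonal entries $1-n^{-2}$. Half of the eigenvalues of $U=\Sigma/2$ equal
$1-1/(2n^2)$ and the rest equal $1/(2n^2)$, so $\tr(U^i)/p\to1/2$ for each
$i\ge1$. Also $\Sigma\delta=n^{-2}\delta$, so
$n_0\delta^\top\Lambda\Sigma\Lambda\delta=1/16$. Thus all five assumptions in
Appendix~\ref{app:assumptions} hold. However, $c=(1+n/8)\one$, and the standard
deviation $v$ of $L(c)$ satisfies $v/\tau=(1+n/8)\sqrt{2/\nu}\to\infty$. By
\eqref{eq:onesided} below, $F$ is not $o_P(\tau)$, and the limit under $H_1$
fails.
\end{example}

\begin{remark}
The proof of Lemma~2 in \citet{hxz} uses the inequality
$\delta^\top B\Lambda\Sigma\Lambda B\delta\le
\|B\|^2\delta^\top\Lambda\Sigma\Lambda\delta$ for a diagonal matrix $B$. This
does not hold in general, as the choice $B=\diag(\delta)$ in
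Example~\ref{ex:alt} shows. Identity \eqref{eq:identity} never isolates the
cross term that the inequality is meant to bound, so our proof also closes this
gap.
\end{remark}

\section{Conclusion}\label{sec:conc}

Keeping the estimated weights and the estimated centering together reduces the
theorem of \citet{hxz} to one remainder lemma and Lyapunov's theorem. The same
reduction removes the bounds on the variances and on the normalized traces, and
it identifies the exact condition for the normal limit. Gaussianity is used for
the independence of $D$ and $S_n$ and for explicit moment calculations. We have
not revisited the estimation of $\tr(U^2)$ or the small sample correction,
neither of which enters the theorem.

\appendix

\section{Assumptions and useful results}\label{app:A}

\subsection{Assumptions}\label{app:assumptions}

For ease of comparison we list the five assumptions of \citet{hxz} in their
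numbering.
\begin{enumerate}
\item\label{a:trace} $\tr(U^4)/\{\tr(U^2)\}^2\to0$.
\item The $\sigma_j$ are uniformly bounded away from $0$ and $\infty$.
\item\label{a:local} $n_0\delta^\top\Lambda\Sigma\Lambda\delta=o(\tr(U^2))$.
\item $p/n\to c_1\in(0,\infty)$, and $n_1/n$ has a limit in $(0,1)$.
\item $\tr(U^i)/p$ has a limit in $(0,\infty)$ for $i=1,2,3,4$.
\end{enumerate}
Our proofs use only Assumptions~\ref{a:trace} and~\ref{a:local}.

\subsection{Useful results}

We use the following textbook facts; see, for example, \citet{anderson}. The
vector $D\sim N_p(\delta,\Sigma/n_0)$ is independent of $S_n$, and
$\nu S_n=\sum_{l=1}^\nu Z_lZ_l^\top$ with independent $Z_l\sim N_p(0,\Sigma)$.
In particular $w_j=s_j/\sigma_j\sim\chi^2_\nu/\nu$, so that
\begin{equation}\label{eq:chisq}
Ew_j=1,\quad \Var w_j=\frac2\nu,\quad Ew_j^{-1}=\frac{\nu}{\nu-2},\quad
Ew_j^{-2}=\frac{\nu^2}{(\nu-2)(\nu-4)} .
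\end{equation}
A Gaussian variable $X$ with any mean satisfies $EX^4\le3(EX^2)^2$. Centered
jointly Gaussian variables satisfy $\Cov(X_1^2,X_2^2)=2\Cov(X_1,X_2)^2$.

\begin{lemma}\label{lem:clt}
If $W\sim N(0,\Gamma)$ and $\tr(\Gamma^4)/\{\tr(\Gamma^2)\}^2\to0$, then
\[
\frac{W^\top W-\tr(\Gamma)}{\sqrt{2\tr(\Gamma^2)}}\dto N(0,1).
\]
\end{lemma}

\begin{proof}
The numerator is distributed as $\sum_i\gamma_i(\zeta_i^2-1)$, where the
$\gamma_i$ are the eigenvalues of $\Gamma$ and the $\zeta_i$ are independent
$N(0,1)$. The variances of the summands add up to $2\tr(\Gamma^2)$ and their
fourth moments to $60\tr(\Gamma^4)$, so Lyapunov's central limit theorem
applies.
\end{proof}

\section{Proofs}

We write $\|X\|_2=(EX^2)^{1/2}$ for a random variable $X$.

\subsection{Proof of Lemma~\ref{lem:R}}\label{pf:lemma}

The $e_j$ are centered, and $\Cov(s_i,s_j)=2\Sigma_{ij}^2/\nu$ gives
\begin{equation}\label{eq:cov}
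E(e_ie_j)=\frac2\nu\Lambda_{ii}\Lambda_{jj}\Sigma_{ij}^2
=\frac2\nu U_{ij}U_{ji}\ge0 .
\end{equation}
From $ED_j^4\le3(ED_j^2)^2$ we get $E\xi_j^2\le3c_j^2$, and hence
$E(\xi_i\xi_j)\le3c_ic_j$. Put $v=\|L(c)\|_2>0$. By independence and the sign
in \eqref{eq:cov},
\begin{equation}\label{eq:L}
EL(\xi)^2=\sum_{i,j}E(\xi_i\xi_j)E(e_ie_j)\le3v^2 .
\end{equation}

\begin{enumerate}
\item By \eqref{eq:cov}, $\|\sum_je_j\|_2=\sqrt{2/\nu}\,\tau$ and
$\|e_j\|_2\le\sqrt{2/\nu}$. The numbers $c_j-1$ are nonnegative with sum
$\theta$, so the triangle inequality gives $v\le\sqrt{2/\nu}\,(\tau+\theta)$.
Next, $e_j=u_j(1-w_j)$ and $1-e_j=(1-u_j)+u_jw_j$ with $0<u_j\le1$. Convexity
of $1/x$ and \eqref{eq:chisq} yield
\[
E\frac{e_j^2}{1-e_j}\le u_j^2\,E\Big[(1-w_j)^2\Big(1-u_j+\frac{u_j}{w_j}\Big)\Big]
=u_j^2\Big(\frac{2(1-u_j)}{\nu}+\frac{2u_j}{\nu-2}\Big)\le\frac{2u_j}{\nu-2}.
\]
Since $\sum_ju_j^2\le\tau^2$, we have
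$\sum_jc_ju_j\le\sqrt p\,\tau+\theta$. Thus, by \eqref{eq:identity} and
\eqref{eq:L},
\[
E|R|\le\sqrt3\,v+EM(\xi)
\le\sqrt{6/\nu}\,(\tau+\theta)+\frac{2(\sqrt p\,\tau+\theta)}{\nu-2}
\le\varepsilon_n(\tau+\theta).
\]

\item We have $L(c)=E(W^\top W)-W^\top W$, where $W$ has the $\nu p$
coordinates $(c_j\Lambda_{jj}/\nu)^{1/2}Z_{lj}$. The covariance matrix $\Gamma$
of $W$ consists of $\nu$ identical diagonal blocks, so
$\tr(\Gamma^4)/\{\tr(\Gamma^2)\}^2\le1/\nu$. Lemma~\ref{lem:clt} gives
$L(c)/v\dto N(0,1)$. As $M(c)\ge0$, it is always true that
\begin{equation}\label{eq:onesided}
P(F\ge v)\ge P(L(c)\ge v)\to1-\Phi(1)>0 .
\end{equation}
Hence $F=o_P(\tau)$ forces $v=o(\tau)$. Then $L(c)=o_P(\tau)$, and
$L(\xi)=o_P(\tau)$ by \eqref{eq:L}. Finally, the nonnegative variable $M(\xi)$
has conditional mean $M(c)=F-L(c)=o_P(\tau)$ given $S_n$. For each $\eta>0$,
Markov's inequality and bounded convergence give
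\[
P(M(\xi)>\eta\tau)\le E\min\{1,M(c)/(\eta\tau)\}\to0 .
\]
Therefore $R=L(\xi)+M(\xi)=o_P(\tau)$. \qed
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:theorem}

Let $Y=\sqrt{n_0}\,\Lambda^{1/2}(D-\delta)$ and $G=Y^\top Y-\tr(U)$. The
covariance matrix $\Lambda^{1/2}\Sigma\Lambda^{1/2}$ of $Y$ is similar to $U$,
so $G/(\sqrt2\,\tau)\dto N(0,1)$ by Assumption~\ref{a:trace} and
Lemma~\ref{lem:clt}. The difference
$T^\circ-G=2n_0\delta^\top\Lambda(D-\delta)$ has mean zero and variance
$4n_0\delta^\top\Lambda\Sigma\Lambda\delta$, which is $o(\tau^2)$ by
Assumption~\ref{a:local}. Hence
\begin{equation}\label{eq:oracle}
T^\circ/(\sqrt2\,\tau)\dto N(0,1).
\end{equation}
By part~2 of Lemma~\ref{lem:R}, $T/(\sqrt2\,\tau)$ has the same limit whenever
$F=o_P(\tau)$. This is the last assertion of the theorem.

The term $F_0=\tr\{\Lambda_n(\Sigma-S_n)\}$ in \eqref{eq:F} equals
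$E(R\mid S_n)$ when $\delta=0$, and its law does not depend on $\delta$. Part~1
of Lemma~\ref{lem:R} with $\delta=0$ therefore gives
\begin{equation}\label{eq:F0}
E|F_0|\le\varepsilon_n\tau ,
\end{equation}
which is $o(\tau)$ when $p=o(n^2)$. The other term in \eqref{eq:F} vanishes
under $H_0$ and is $o_P(\tau)$ under \eqref{eq:side}. In both cases
$F=o_P(\tau)$. \qed

\subsection{Proof of Corollary~\ref{cor:power}}\label{pf:cor}

Put $h=\theta/(\sqrt2\,\tau)$. By part~1 of Lemma~\ref{lem:R},
\[
\frac{n_0D^\top\Lambda_nD-\tr(U_n)}{\sqrt2\,\hat\tau}
=\frac{\tau}{\hat\tau}\Big\{\frac{T^\circ}{\sqrt2\,\tau}+h+o_P(1+h)\Big\}.
\]
It suffices to consider subsequences along which $h\to h_*\in[0,\infty]$. By
\eqref{eq:oracle}, the right side converges in law to $N(h_*,1)$ if
$h_*<\infty$, and tends to $+\infty$ in probability otherwise. The claim
follows in either case. \qed

\subsection{Proof of Proposition~\ref{prop:converse}}\label{pf:converse}

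Let $T'$ be obtained from $T$ by replacing $D$ with $2\delta-D$. It has the
same law as $T$. Averaging cancels the terms linear in $D-\delta$ and leaves,
with $Y$ and $G$ as in Appendix~\ref{pf:theorem},
\[
\frac{T+T'}2=G+F+A,\qquad A=\sum_jb_j(Y_j^2-u_j),\qquad b_j=\frac1{1-e_j}-1 .
\]
Since $1-e_j$ lies between $1$ and $w_j$, we have $|b_j|\le|w_j^{-1}-1|$. The
$b_j$ are independent of $Y$, and $\Cov(Y_i^2,Y_j^2)=2U_{ij}U_{ji}\ge0$. So
\eqref{eq:chisq} gives
\[
EA^2=2\sum_{i,j}E(b_ib_j)U_{ij}U_{ji}\le2\tau^2E(w_1^{-1}-1)^2=o(\tau^2).
\]
It follows that $(T,T',G,F)/(\sqrt2\,\tau)$ is tight. Let $(N_1,N_2,N_3,F_*)$
be a subsequential limit in law. Each $N_i$ is standard normal, and
$(N_1+N_2)/2=N_3+F_*$, so $F_*$ is square integrable. Moreover $N_3$ and $F_*$
are independent, because $G$ is a function of $D$ and $F$ is a function of
$S_n$. Consequently
\[
1+EF_*^2=E\Big(\frac{N_1+N_2}2\Big)^2\le1 .
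\]
Thus $F_*=0$ for every such limit, which means that $F=o_P(\tau)$. If
$p=o(n^2)$, then \eqref{eq:side} follows from \eqref{eq:F} and \eqref{eq:F0}.
\qed

\end{document}
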